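# Exact Rates for Multi-Agent Bayesian Learning with Many Hypotheses on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing among $K$ hypotheses is a basic model of learning, and its error exponent is classical when one learner holds all the data. Much less is known when the data are spread over Bayesian agents who see only their neighbors' guesses. We determine the exact exponent of myopic agents for every $K$ and every strongly connected network, under a regularity condition on the signals. The condition holds for all Gaussian families, strictly monotone likelihood ratio families, symmetric label noise, and all models whose vector of log-likelihood ratios has a density. The exponent is explicit and independent of the network, and no protocol gives every agent a larger one. The condition is automatic for $K=2$ but cannot be dropped for $K=3$: identical agents on a suitable network lose nearly a third of the exponent they attain on the complete network.

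## I. Introduction

Identifying which of $K$ distributions generated a stream of samples is one of the oldest learning problems. A single learner's error probability decays exponentially, at the rate found by Chernoff [1]. In many systems, however, each agent holds its own samples and exposes only its current prediction. That prediction must serve both as an answer and as a message.

One line of work on distributed testing lets agents exchange full belief vectors and combine them by a fixed rule [2], [3]. Another studies Bayesian agents who observe only actions, a setting in which even computing beliefs can be intractable [4]. For two hypotheses and the complete network, Harel, Mossel, Strack and Tamuz [5] showed that the rate stays bounded as the group grows. They left the rate on other networks as an open problem. Huang, Strack and Tamuz [6] proved an upper bound for any finite number of hypotheses and any strongly connected network. Brandl [7] bounded the slowest agent's rate under arbitrary strategies by the smallest Kullback–Leibler divergence, and designed strategies that approach this bound in large groups.

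Lower bounds for Bayesian agents are recent. Rospuskova [8] proved a strict gain over a single learner for symmetric signals. For two hypotheses and symmetric binary signals, Liu [9] found the exact rate of every equilibrium on the complete network and showed that no network does better.

The *combination* of many hypotheses and an incomplete network raises two difficulties. There is no public history on which to condition. Also, evidence is no longer totally ordered, since a signal that supports the current guess against one rival can undermine it against another. How fast do Bayesian agents learn in this setting, and does the network matter?

**Our contributions.** We answer both questions for myopic agents (Table I).

- Our main result, Theorem 2, gives the exact rate $r_M$ for any number of hypotheses, any strongly connected network and any regular signal model. Its proof treats the hypotheses one at a time. It uses a multiscale resampling of one agent's signals that leaves every action unchanged.
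- Theorem 3 shows that, without regularity, the network affects the rate already for three hypotheses and identical agents.

The converse (Lemma 2) and the complete-network benchmark (Theorem 1) are supporting results. They build on the wrong-consensus arguments of [5], [7] and on the product structure of transcripts used in [7], [9].

**Table I.** Settings and rates for $M$ myopic agents and $K$ hypotheses.

| | Prob. A | Prob. B | Prob. C |
|---|---|---|---|
| Signals | Arbitrary | Regular | Arbitrary |
| Network | Complete | Strongly connected | Strongly connected |
| Rate | $r_M$ | $r_M$ | At least $r_2$; can be below $r_M$ |

## II. Preliminaries

### A. Hypothesis testing

The true hypothesis is uniform on a set $\Theta$ of size $K\ge2$. Under $\theta$, signals are i.i.d. with a strictly positive density $p_\theta$ with respect to a common measure. The $K$ laws are distinct, and no moments are assumed. We write $P_\theta$ and $\mathbb E_\theta$ for probability and expectation under $\theta$, and set

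$$\ell_{c\theta}=\log\frac{p_c}{p_\theta},\qquad \psi_{c\theta}(\lambda)=-\log\int p_c^{1-\lambda}p_\theta^{\lambda}.$$

For $c\ne\theta$, the function $\psi_{c\theta}$ is continuous on $[0,1]$ and zero at both ends. In between it is smooth and strictly concave. Define

$$r_M=\min_{c\ne\theta}\ \max_{0<\lambda<1}\ \frac{\psi_{c\theta}(\lambda)}{1-\lambda+\lambda/M}.\tag{1}$$

Thus $r_1$ is the Chernoff rate and $r_2>r_1$. Jensen's inequality gives $\psi_{c\theta}(\lambda)\le(1-\lambda)D(p_\theta\|p_c)$, so $r_M\le D_{\min}:=\min_{c\ne\theta}D(p_c\|p_\theta)$.

Fix an ordering of $\Theta$. For $c$ not last, its *frontier* consists of the signals that cannot be improved against all later hypotheses at once:

$$F_c=\big\{x:\ P_c\big(\ell_{c\theta}(X)>\ell_{c\theta}(x)\text{ for all }\theta>c\big)=0\big\}.$$

Let

$$\tau=\max_{\text{orderings}}\ \min_{c<\theta}\ \big(-\log P_\theta(X\in F_c)\big)\in[0,\infty].\tag{2}$$

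The model is *regular* if $\tau\ge D_{\min}$. Section VI verifies this for standard families.

### B. Multi-agent extension

There are $M\ge2$ agents. Agent $i$ has an independent private random seed and observes a set $N_i\ni i$ of agents. The resulting directed graph is strongly connected.

In round $t$, agent $i$ receives a signal $X^i_t$ and chooses $a^i_t\in\Theta$. Given the hypothesis, signals are independent across agents and rounds. The agent's information $\mathcal F^i_t$ consists of its seed, its signals so far, and its *view* $V^i_t=(a^j_s)_{j\in N_i,\,s<t}$.

The agents are *myopic* if each action maximizes the agent's posterior probability. Ties may be broken arbitrarily. After changing strategies on null sets, we take this to hold for all private data at every view of positive probability.

The *lower* and *upper rates* of agent $i$ are the lower and upper limits of $-\frac1t\log\Pr(a^i_t\text{ is wrong})$. When they agree, we call their value the *rate*. We write $e_t=\max_{i,\theta}P_\theta(a^i_t\neq\theta)$.

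### C. Basic tools

By induction on rounds, the event $\{V^i_t=v\}$ factors as $E_i(v)\cap O_i(v)$:

- $E_i(v)$ says that agent $i$, when shown $v$, reproduces its own actions in $v$. It depends only on the private data of $i$.
- $O_i(v)$ says that the others produce the rest of $v$ when $i$ is forced to act as in $v$. It depends only on their private data.

Hence, on this event, the logarithm of $dP_c/dP_\theta$ on $\mathcal F^i_t$ is

$$B^i_t(c,\theta)=\sum_{s\le t}\ell_{c\theta}(X^i_s)+\log\frac{P_c(O_i(v))}{P_\theta(O_i(v))}.\tag{3}$$

Likewise, a history of all agents' actions is an intersection of $M$ independent private events.

A myopic agent plays $c$ only if $B^i_t(c,\theta)\ge0$ for all $\theta\ne c$. It must play $c$ if all these inequalities are strict. For $A\in\mathcal F^i_t$, it follows that

$$P_\theta(A,\,a^i_t=c)\le P_c(A,\,a^i_t=c),\tag{4}$$

$$P_\theta(A,\,a^i_t\ne\theta)\le\sum_{c\ne\theta}P_c(A).\tag{5}$$

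As in [7], we single out agents whose own signals are decisive. Agent $i$ is *sure of $\theta$* in round $t$ if $\sum_{s\le t}\ell_{\theta c}(X^i_s)>(1-1/M)r_Mt$ for all $c\ne\theta$. Denote this event by $S^i_t(\theta)$.

**Lemma 1.** *For $c\ne\theta$, we have $P_c(S^i_t(\theta))\le e^{-r_Mt}$ and $P_\theta(\neg S^i_t(\theta))\le Ke^{-r_Mt/M}$.*

*Proof.* Choose $\lambda$ with $\psi:=\psi_{c\theta}(\lambda)\ge r_M(1-\lambda+\lambda/M)$. Put $z=(1-1/M)r_M$ and $Y=\sum_{s\le t}\ell_{\theta c}(X^i_s)$. Markov's inequality gives

$$P_c(Y>zt)\le e^{-(\psi+\lambda z)t}\le e^{-r_Mt},\qquad P_\theta(Y\le zt)\le e^{-(\psi-(1-\lambda)z)t}\le e^{-r_Mt/M}.$$

A union bound over $c$ gives the second claim. ∎

**Lemma 2.** *Under arbitrary strategies, if every agent has lower rate at least $r_M$, then every agent has rate exactly $r_M$.*

*Proof.* *Step 1: A tilted law.* Let $(c,\theta,\lambda)$ attain (1). Write $\psi=\psi_{c\theta}$ and $q_\mu\propto p_c^{1-\mu}p_\theta^\mu$. Then

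$$D(q_\mu\|p_c)=\psi(\mu)-\mu\psi'(\mu),\qquad D(q_\mu\|p_\theta)=\psi(\mu)+(1-\mu)\psi'(\mu).$$

Optimality gives $\psi'(\lambda)=-(1-1/M)r_M$, so at $\mu=\lambda$ these divergences equal $r_M$ and $r_M/M$. The first is strictly increasing in $\mu$. Fix $0<\mu<\lambda$ and $r'$ with $D(q_\mu\|p_c)<r'<r_M$.

*Step 2: First deviations.* Let $\mathcal G$ be generated by all seeds and by all signals through round $s$. Let $T_i$ be the first round after $s$ in which $i$ would not play $c$, if every action it saw after round $s$ were $c$. Given $\mathcal G$, the time $T_i$ depends only on the later signals of $i$. All agents play $c$ forever after round $s$ exactly when $\min_iT_i=\infty$.

Let $H=\{P_c(\min_iT_i=\infty\mid\mathcal G)\ge1/2\}$. Since $e_t$ is summable, $P_c(H)\to1$ as $s\to\infty$. Conditional independence gives

$$P_c(H,\,T_i=t)\le2P_c(T_i=t,\ T_j=\infty\text{ for all }j\ne i)\le2e_t.$$

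*Step 3: Change of measure.* Under $\tilde P$, let signals follow $p_c$ through round $s$ and $q_\mu$ afterwards. Put $\Lambda^i_t=\sum_{s<k\le t}\log(q_\mu/p_c)(X^i_k)$. Then

$$\tilde P(H,\,T_i<\infty)\le\tilde P(\Lambda^i_t>r't\text{ for some }t>s)+\sum_{t>s}2e^{r't}e_t.$$

Both terms vanish as $s\to\infty$, the first by the strong law. Fix $s$ with $\tilde P(\min_iT_i=\infty)\ge1/2$.

On the first $t$ rounds, $\frac1t\log(d\tilde P/dP_\theta)\to MD(q_\mu\|p_\theta)$ almost surely under $\tilde P$. Therefore

$$P_\theta(\text{all agents play }c\text{ in round }t)\ge e^{-tMD(q_\mu\|p_\theta)-o(t)}.$$

Letting $\mu\uparrow\lambda$ bounds every upper rate by $r_M$. ∎

In particular, no protocol gives all agents a lower rate above $r_M$.

## III. Problem A: Arbitrary Signals, Complete Network

When all actions are public, an outside observer can choose which agent to trust after seeing the history. This yields a recursion for the observer's error.

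**Theorem 1.** *On the complete network, every myopic agent has rate $r_M$.*

*Proof.* For a history $h$ of the rounds before $t$, let $\hat\theta(h)$ maximize $P_\theta(h)$. Put $b_t=\sum_h\sum_{\theta\ne\hat\theta(h)}P_\theta(h)$. Each agent could play $\hat\theta(h)$, so $e_t\le b_t$.

Fix $h$ and a pair $\{\theta,\theta'\}$, named so that $\theta\ne\hat\theta(h)$. Write $S^i=S^i_t(\theta)$, and let $h'$ range over the one-round extensions of $h$. For every $i$,

$$\begin{aligned}\sum_{h'}\min\{P_\theta(h'),P_{\theta'}(h')\}&\le P_\theta(h,\,a^i_t\ne\theta)+P_{\theta'}(h,\,a^i_t=\theta)\\&\le P_\theta(h,\neg S^i)+\sum_{c\ne\theta}P_c(h,S^i).\end{aligned}$$

The second inequality applies (4) to the first term on $S^i$ and to the second term on $\neg S^i$.

Given $h$, the events $S^i$ are independent under $P_\theta$. Hence

$$\min_iP_\theta(h,\neg S^i)\le P_\theta(h)^{1-1/M}\,P_\theta(h,\text{ no }S^i\text{ occurs})^{1/M}.$$

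Sum over histories and pairs. Hölder's inequality and Lemma 1 give

$$b_{t+1}\le K^3b_t^{1-1/M}e^{-r_Mt/M}+MK^3e^{-r_Mt}.$$

Thus $z_t=b_te^{r_Mt}$ satisfies $z_{t+1}\le e^{r_M}K^3(z_t^{1-1/M}+M)$ and is bounded. Lemma 2 completes the proof. ∎

## IV. Problem B: Regular Signals, Arbitrary Network

Without a public history, we argue by self-improvement. Fix $0<\rho<\min\{r_M,\tau\}$, and label the hypotheses $1,\dots,K$ in an order attaining (2). Suppose that

$$e_t=O(e^{-rt})\quad\text{for some }r\in[0,\rho].\tag{6}$$

A sequence of events $A_t$ is *$\theta$-negligible* if $P_\theta(A_t)=O(e^{-(r+\eta)t})$ for some $\eta>0$. Throughout, $\eta$ may depend on $\rho$, the model and the fixed parameters of the events, but **not on $r$**.

Negligibility is preserved by finite unions and by bounded shifts of $t$. A union bound also shows that

$$A_t\text{ negligible}\ \Longrightarrow\ \bigcup_{(1-\varepsilon)t\le u\le t}A_u\text{ negligible for all small }\varepsilon>0.\tag{7}$$

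Call $\theta$ *resolved* if every agent $i$ has events $W_t\in\mathcal F^i_t$ such that $\neg W_t$ is $\theta$-negligible and $W_t$ is $c$-negligible for all $c\neq\theta$. By (5), the errors of every agent are then $\theta$-negligible.

Let $R^c_i(t,\varepsilon)$ be the event that $i$ plays $c$ in every round of $[(1-\varepsilon)t,t]$. The key lemma says that a long wrong run rarely survives a neighbor's dissent.

**Lemma 3.** *Assume (6), and suppose all hypotheses before $c$ are resolved. For every $j\in N_i$ and $\varepsilon\in(0,1)$, the events*

$$A_t=R^c_i(t,\varepsilon)\cap\{a^j_{t-1}\ne c\}$$

*are $\theta$-negligible for all $\theta\ne c$.*

The idea is to replace some signals of $i$ by signals typical of $c$, without changing any action. This shows that the dangerous part of $A_t$ is an exponentially small fraction of $A_t$ under $P_c$. A replacement may temporarily help a rival hypothesis, so we first buy a safety margin. One margin suffices for replacements at many time scales, and the gains from these scales outweigh its cost.

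*Proof.* For $\theta<c$, the claim holds because errors are $\theta$-negligible. Fix $\theta^*>c$. Abbreviate $\ell_\theta=\ell_{c\theta}$, $X_k=X^i_k$ and $B_k(\theta)=B^i_k(c,\theta)$. Note that $A_t\in\mathcal F^i_t$ and

$$P_c(A_t)\le e_{t-1}=O(e^{-rt}).\tag{8}$$

*Step 1: Constants.* Choose $\delta>0$ with $d:=\rho+4\delta<\min\{r_M,\tau\}$. For $b\ge d$, define

$$\begin{aligned}\mathcal B&=\{x:|\ell_\theta(x)|\le b\text{ for all }\theta\},\\ U(x)&=\{x'\in\mathcal B:\ell_\theta(x')\ge\ell_\theta(x)+1/b\text{ for all }\theta>c\},\\ \mathcal I&=\{x\in\mathcal B:P_c(X\in U(x))\ge1/b\}.\end{aligned}$$

Let $g_\theta=\ell_\theta$ on $\mathcal B$ and $g_\theta=d$ elsewhere. As $b\to\infty$, the set $\mathcal B$ increases to the whole signal space and $\mathcal I$ increases to the complement of $F_c$. We can therefore fix $b$ so that, for all $\theta>c$,

$$\mathbb E_c[\ell_\theta(X)\mid X\in\mathcal B]\ge d,\qquad \mathbb E_\theta e^{g_\theta(X)}\le e^\delta,\qquad P_\theta(X\notin\mathcal I)\le e^{-d}.\tag{9}$$

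The first bound uses $d<D_{\min}$ and the $P_c$-integrability of the negative part of $\ell_\theta$. The second uses $\mathbb E_\theta e^{g_\theta(X)}\le1+e^dP_\theta(X\notin\mathcal B)$. The third uses $d<\tau$.

Under $P_{\theta^*}$, the probability that fewer than $\phi w$ of $w$ signals lie in $\mathcal I$ is at most

$$e^{\lambda\phi w}(e^{-d}+e^{-\lambda})^w\le e^{-(d-\delta)w},\tag{10}$$

once we fix $\lambda$ large and then $\phi\in(0,1)$ small. Set

$$L=\lceil8b(d+1)/\phi\rceil,\qquad n=\big\lceil16b^2\delta^{-2}\big(1+L\log(1+b)\big)\big\rceil.$$

Finally, for a small constant $\beta>0$, let

$$m=\lfloor\beta t\rfloor,\quad \xi=2b(L+2n)m,\quad y_l=2^l\lceil\xi/\delta\rceil\ \ (1\le l\le n),\quad w=\lceil2y_n/\phi\rceil.$$

Each of these is of order $\beta t$. We take $t$ large and $\beta$ small enough that $w\le\varepsilon t$. Step 2 reduces $\beta$ once more.

*Step 2: Reduction to a structured event.* Call $\theta\neq c$ *close* in round $k$ if $B_k(\theta)\le\xi$. Let $G_t$ be the part of $A_t$ on which the following hold.

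- (a) $\theta^*$ is close in round $t$.
- (b) At least $\phi w$ of the signals in rounds $(t-w,t]$ lie in $\mathcal I$.
- (c) No $\theta<c$ is close in any round of $(t-w,t]$.
- (d) For every $l$, if $\theta>c$ is close in a round $k\in(t-y_l,t]$, then $\sum_{t-y_l<s\le k}g_\theta(X_s)\le(d-\delta)y_l$.

We show that $A_t\setminus G_t$ is $\theta^*$-negligible. All four conditions are $\mathcal F^i_t$-measurable, so by (4) we may bound each failure under either $P_{\theta^*}$ or $P_c$.

Failure of (a) on $A_t$ has $P_{\theta^*}$-probability at most $e^{-\xi}P_c(A_t)$, which is negligible by (8).

Failure of (b) on $A_t$ requires an error in round $t-w$, and later signals are independent of that error. By (10), its $P_{\theta^*}$-probability is at most $e_{t-w}e^{-(d-\delta)w}=O(e^{-rt-3\delta w})$.

For (c), let $W_k$ resolve $\theta<c$, with exponent gain $\eta_0$. Then

$$P_c(B_k(\theta)\le\xi)\le P_c(W_k)+e^\xi P_\theta(\neg W_k)=O\big(e^{\xi-(r+\eta_0)(t-w)}\big).$$

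The sum over $k$ is negligible once $\beta$ is so small that $\xi+(\rho+\eta_0)w\le\eta_0t/2$.

For (d), fix $\theta,l,k$. A failure on $A_t$ implies that $a^i_{t-y_l}=c$, that $B_k(\theta)\le\xi$, and that the sum exceeds $(d-\delta)y_l$. This event lies in $\mathcal F^i_k$. Change measure to $P_\theta$, and then use independence, Markov's inequality and (9). Its $P_c$-probability is at most

$$e^\xi\,e_{t-y_l}\,e^{\delta y_l-(d-\delta)y_l}=O(e^{-rt+\xi-2\delta y_l})=O(e^{-rt-\xi}).$$

There are $O(t)$ triples $(\theta,l,k)$, so this failure is negligible too.

By (4), it remains to show that $G_t$ is $c$-negligible.

*Step 3: Resampling.* Cut $(t-w,t-y_n]$ into at most $2w/(Lm)$ blocks, each of length at most $Lm$. On $G_t$, these blocks contain at least $\phi w/2$ signals in $\mathcal I$. Some block therefore contains at least $\phi Lm/4\ge2b(d+1)m$ of them. Fix a block $J$, and let $G_{t,J}$ be the part of $G_t$ on which $J$ has this property.

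Draw all seeds and signals $\omega$ from $P_c$. Form $\omega'$ by changing only the signals of agent $i$, independently across rounds, as follows.

- *Lift.* For $s\in J$ with $X_s\in\mathcal I$, draw $X'_s$ from $p_c$ conditioned on $U(X_s)$.
- *Refresh.* Put each $s\in(t-y_n,t]$ into a random set $I$ with probability
$$\alpha_s=\sum_{l=1}^n\frac m{y_l}\mathbf 1\{s>t-y_l\}\le1.$$
For $s\in I$ with $X_s\in\mathcal B$, draw $X'_s$ from $p_c$ conditioned on $\mathcal B$.

All other signals are kept. Note that $\mathbb E|I|=nm$. Define

$$Z=\sum_{s\in I}\big(d-g_{\theta^*}(X_s)\big),\qquad \mathcal E=\{\omega'\in A_t,\ |I|\le2nm,\ Z\ge nm\delta/2\}.$$

*Step 4: A lower bound on $\Pr(\mathcal E)$.* Condition on $\omega\in G_{t,J}$. Let

$$\Delta_k(\theta)=\sum_{s\in I,\,s\le k}\big(\ell_\theta(X'_s)-\ell_\theta(X_s)\big).$$

If $\theta>c$ is close in round $k\in(t-y_n,t]$, then (9) and (d) give

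$$\mathbb E\Delta_k(\theta)\ge\sum_{t-y_n<s\le k}\alpha_s\big(d-g_\theta(X_s)\big)\ge m\sum_{l:\,y_l>t-k}\Big(\delta-d\,\frac{t-k}{y_l}\Big)\ge-2dm.\tag{11}$$

The last inequality holds because the $y_l$ double. In particular, the deficit does not grow with $n$. Taking $k=t$ and $\theta=\theta^*$ in the middle inequality, as (a) allows, gives $\mathbb EZ\ge nm\delta$.

Each of $|I|$, $Z$ and $\Delta_k(\theta)$ is a sum of at most $t$ independent bounded terms, and $m$ is linear in $t$. Apply Hoeffding's inequality and a union bound. For large $t$, uniformly in $\omega$, with probability at least $1/2$ we have

$$|I|\le2nm,\qquad Z\ge nm\delta/2,\qquad \Delta_k(\theta)\ge-(2d+1)m\ \text{ for all pairs covered by (11)}.$$

On this event, we claim that all actions through round $t$ are the same under $\omega$ and $\omega'$. This is clear before the first lifted signal. Suppose it holds before a round $k\le t$ at or after that signal. The other agents have unchanged information in round $k$, so they act as before. The view of $i$ is unchanged, so only the signal sum in (3) changes. There are three cases for $\theta\neq c$.

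1. If $\theta$ is not close, then $B_k(\theta)>\xi$. At most $(L+2n)m$ signals change, each by at most $2b$ in $\ell_\theta$. The new log-odds are therefore positive. By (c), this covers all $\theta<c$.
2. If $\theta>c$ is close and $k\le t-y_n$, then $B_k(\theta)\ge0$ has increased by at least $1/b$.
3. If $\theta>c$ is close and $k>t-y_n$, the lift has added at least $(2d+2)m$ to $B_k(\theta)\ge0$. The refresh has removed at most $(2d+1)m$.

Thus $c$ is the unique posterior maximizer, and $i$ again plays $c$. This proves the claim, so $\omega'\in A_t$. Consequently,

$$\Pr(\mathcal E)\ge\tfrac12P_c(G_{t,J}).\tag{12}$$

*Step 5: An upper bound on $\Pr(\mathcal E)$.* Now condition only on $I$. For $s\in J$, the law of $X'_s$ has density at most $1+b$ with respect to $p_c$. For $s\in I$, the pair $(X_s,X'_s)$ is exchangeable with marginals $p_c$. Hence $\omega'$ has density at most $(1+b)^{Lm}$ with respect to $P_c$.

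Condition also on $\omega'$. The terms of $Z$ with $X'_s\notin\mathcal B$ vanish. In the other terms, the $X_s$ are independent draws from $p_c$ conditioned on $\mathcal B$. By (9), these terms have nonpositive means, and each lies in an interval of length $2b$. When $|I|\le2nm$, Hoeffding's inequality bounds the conditional probability of $Z\ge nm\delta/2$ by $e^{-nm\delta^2/(16b^2)}$. By the choice of $n$,

$$\Pr(\mathcal E)\le(1+b)^{Lm}e^{-nm\delta^2/(16b^2)}P_c(A_t)\le e^{-m}P_c(A_t).$$

Combine this with (12) and (8), and sum over the blocks. We obtain $P_c(G_t)=O(te^{-rt-m})$, which is negligible. ∎

**Theorem 2.** *For every $K$ and every strongly connected network, each myopic agent has lower rate at least $\min\{r_M,\tau\}$. If $\tau\ge r_M$, and in particular if the signal model is regular, then for every agent $i$,*

$$\lim_{t\to\infty}-\frac1t\log\Pr(a^i_t\text{ is wrong})=r_M.$$

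*Proof.* We may assume $\tau>0$. Fix $\rho$ as above and assume (6). We show by induction on $c$ that every hypothesis is resolved. Suppose those before $c$ are.

*Step 1: Some agent is persistently right.* Choose $\varepsilon_0>0$ with $(1-\varepsilon_0)r_M>\rho$, and let $s=\lfloor(1-\varepsilon_0)t\rfloor$. By Lemma 1, under any $\theta$ the probability that nobody is sure of $\theta$ in round $s$ is at most $K^Me^{-r_Ms}$. By (5), for $u\ge s$,

$$P_\theta(S^j_s(\theta),\,a^j_u\ne\theta)\le Ke^{-r_Ms}.$$

So, outside a $\theta$-negligible event, $R^\theta_j(t,\varepsilon_0)$ holds for some $j$.

*Step 2: Wrong runs are negligible.* Let $\theta\ne c$, $j\in N_i$ and $0<\varepsilon'\le\varepsilon/4$. On $R^c_i(t,\varepsilon)\setminus R^c_j(t-1,\varepsilon')$, there is a round $u\in[(1-\varepsilon')t,t]$ for which $R^c_i(u,\varepsilon/2)$ holds and $a^j_{u-1}\ne c$. By Lemma 3 and (7), this is $\theta$-negligible for small $\varepsilon'$.

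Repeat along a shortest path from $i$ to each agent. Outside a $\theta$-negligible event, $R^c_i(t,\varepsilon)$ then forces every agent to play $c$ at least once in $[t-M,t]$. By Step 1, that is itself $\theta$-negligible. Hence $R^c_i(t,\varepsilon)$ is $\theta$-negligible for all $i$, all $\varepsilon\in(0,1)$ and all $\theta\ne c$.

*Step 3: Correct runs spread.* Let $j\in N_i$. The event $R^c_j(u-1,\varepsilon/2)$ lies in $\mathcal F^i_u$. By (5) and Step 2, its intersection with $\{a^i_u\ne c\}$ is $c$-negligible. For large $t$ and $\varepsilon'\le\varepsilon/4$, the union of these intersections over $u\in[(1-\varepsilon')t,t]$ contains $R^c_j(t,\varepsilon)\setminus R^c_i(t,\varepsilon')$. By (7), this difference is $c$-negligible for small $\varepsilon'$.

Start from Step 1 with $\theta=c$ and repeat along paths, taking a union over the $M$ possible starting agents. We obtain $\varepsilon_1>0$ such that $\neg R^c_i(t,\varepsilon_1)$ is $c$-negligible for every $i$. Together with Step 2, this shows that the events $W_t=R^c_i(t,\varepsilon_1)$ resolve $c$.

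*Step 4: Iteration.* All hypotheses are resolved, so $e_t=O(e^{-(r+\eta)t})$ with $\eta>0$ independent of $r\in[0,\rho]$. Since (6) holds for $r=0$, finitely many iterations give $e_t=O(e^{-\rho t})$. Letting $\rho\uparrow\min\{r_M,\tau\}$ proves the first claim. Lemma 2 gives the second. ∎

For regular signals, a directed cycle of myopic agents thus learns at the same rate as the best protocol on the complete network.

## V. Problem C: Arbitrary Signals, Arbitrary Network

Regularity was needed only for the lift. Without it, an agent can be trapped: every informative signal changes its action, so a constant action need not reflect confidence. Agents who mistake it for confidence then sustain the error.

**Theorem 3.** *Let $K=3$, $N\ge1$, $M=3N+3$ and $\gamma>0$. There are a four-valued signal model, a strongly connected network and myopic strategies under which every agent has upper rate at most*

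$$3\log3+2N\log\tfrac32+\gamma,$$

*whereas $r_M\ge(3N+3)\log\frac32-\gamma$.*

*Proof.* *Step 1: Construction.* Let $\Theta=\mathbb Z_3$, with signals $\varnothing,\bar0,\bar1,\bar2$. For a small $\zeta>0$, set $p_\theta(\bar\theta)=\zeta/(3+\zeta)$ and give each other signal probability $1/(3+\zeta)$. Thus $\varnothing$ is uninformative, and $\bar x$ multiplies the posterior weight of $x$ by $\zeta$. As $\zeta\to0$, we have $\psi_{c\theta}(\lambda)\to\log\frac32$ for each $\lambda\in(0,1)$. Taking $\lambda$ near $1$ gives the bound on $r_M$.

Each color $c\in\mathbb Z_3$ has one *hub* and $N$ *leaves*. Hubs observe everyone. A leaf observes only itself and the hub of its color. Ties are broken as follows.

- A leaf of color $c$ prefers $c$, then $c+1$, then $c+2$.
- The hub of color $c$ plays $c$ in a three-way tie. Otherwise it prefers $c+1$, then $c+2$, then $c$.

The construction is invariant under rotating colors, signals and hypotheses together.

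*Step 2: A lasting correct run has constant probability.* Fix a leaf $j$ of color $c$. We claim that, under $P_c$, both $j$ and its hub play $c$ forever with probability at least some $\pi_0>0$ that does not depend on small $\zeta$. Consider the following event.

- In round 1, each leaf of a color $x\ne c$ receives $\bar x$. Leaf $j$ receives $\overline{c+1}$, and all remaining agents receive $\varnothing$.
- In round 2, leaf $j$ receives $\overline{c+2}$ and its hub receives $\overline{c+1}$.
- For all $t\ge3$ and $x\ne c$, each of these two agents has received at least $t/10$ more copies of $\bar x$ than of $\bar c$ by round $t$.

Its $P_c$-probability is bounded below uniformly in $\zeta\le1/10$. To see this, let both agents' signals continue to alternate between $\overline{c+1}$ and $\overline{c+2}$ for a long fixed period. Afterwards, apply Hoeffding's inequality to the count differences, whose drift exceeds $1/4$.

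On this event, both agents play $c$ in round 1 by their tie rules. In round 2, both strictly prefer $c$. The leaf has learned nothing from its hub, and its own signals favor $c$. The hub has seen exactly the leaves of the other colors abandon their colors, and its own signal does not count against $c$.

For $t\ge3$, inequality (5) shows that either agent satisfies its count condition and errs with probability at most $2\zeta^{t/10}$. These bounds sum to $o(1)$ as $\zeta\to0$, which proves the claim.

*Step 3: Leaves conform.* Take $\zeta<\pi_0$. As long as a leaf and its hub have both played $c$, the last term of (3) for the leaf is at least $\log\pi_0>\log\zeta$. Suppose the leaf first receives $\overline{c+1}$, then $\overline{c+2}$, and never receives $\bar c$. Then it plays $c$ for as long as its hub does.

*Step 4: Hubs are trapped.* Let $h_t$ be the history in which all agents play their own colors in rounds $1,\dots,t$. By rotation invariance, $P_\theta(h_t)$ does not depend on $\theta$.

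We show by induction that a hub's signals are consistent with $h_t$ exactly when all of them are $\varnothing$. Suppose this holds for $t$. Then $h_t$ has positive probability by Step 3. The hub's private factor in $P_\theta(h_t)$ is $(3+\zeta)^{-t}$, so the remaining factor does not depend on $\theta$. By (3), the hub's posterior in round $t+1$ is proportional to the likelihood of its new signal.

The signal $\varnothing$ gives a three-way tie, and the hub plays its color. Every other signal gives a two-way tie, and the hub plays another color. This completes the induction.

*Step 5: The error probability.* Multiplying the private factors gives, for a constant $C>0$,

$$P_\theta(h_t)\ge C\,(3+\zeta)^{-3t}\Big(\frac3{3+\zeta}\Big)^{Nt}\Big(\frac{2+\zeta}{3+\zeta}\Big)^{2Nt}.$$

On $h_t$, each agent is wrong under two of the three hypotheses. Taking $\zeta$ small proves the theorem. ∎

For $N\ge6$ and small $\gamma$, these agents are strictly slower than on the complete network, where Theorem 1 gives $r_M$. The ratio of the two bounds tends to $2/3$ as $N\to\infty$. The example uses a particular tie-breaking rule, while Theorems 1 and 2 hold for all such rules.

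**Remark 1.** Every network and signal model still gives lower rate at least $r_2>r_1$. Define "sure" with $2$ in place of $M$, and fix $j\in N_i\setminus\{i\}$. In round $t+1$, agent $i$ could play the hypothesis it was sure of in round $t$, if any, and otherwise copy $a^j_t$. This rule fails only if $i$ is sure of a false hypothesis, neither agent is sure of the truth, or $j$ is sure of the truth and errs. By Lemma 1 and (5), the failure probability is at most $(K^2+2K)e^{-r_2t}$. A myopic agent does at least as well.

## VI. Examples

### A. Regular signal models

**Proposition 1.** *The following models are regular.*

1. *Any finite family of nondegenerate Gaussians on $\mathbb R^p$.*
2. *Any exponential family $p_\theta(x)\propto e^{\langle\nu_\theta,T(x)\rangle}$ in which $T(X)$ has a Lebesgue density. This includes every model in which $(\ell_{\theta1}(X))_{\theta\ne1}$ has a density on $\mathbb R^{K-1}$.*
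3. *Any family on $\mathbb R$ with strictly monotone likelihood ratios, such as Bernoulli or Poisson families.*
4. *Symmetric label noise, where the signal equals $\theta$ with probability in $(1/K,1)$ and is otherwise uniform on the other labels.*
5. *Any model with $K=2$.*

*Proof.* In case 1, each $\ell_{c\theta}$ with $c\neq\theta$ is a nonconstant polynomial. Along a generic ray, it tends to $+\infty$ or $-\infty$. These limits order $\Theta$ so that $\min_{\theta>c}\ell_{c\theta}$ is unbounded above for each $c$ that is not last. (This property is akin to the directionally unbounded beliefs of [10].) By continuity and full support, every frontier is empty.

In case 2, order $\Theta$ by decreasing $\langle\nu_\theta,u\rangle$ for a generic $u$. The cone $\mathcal C=\{z:\langle\nu_c-\nu_\theta,z\rangle>0\text{ for all }\theta>c\}$ is open and nonempty. Almost surely, $T(X)$ is a Lebesgue density point of the set where its density is positive. At any such point $z$, the set $z+\mathcal C$ has positive probability. So every frontier is null.

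In case 3, order $\Theta$ so that $\ell_{c\theta}$ is increasing for $c<\theta$. Up to a null set, $F_c$ is empty or is the largest point of the support. In case 4, $F_c=\{c\}$. In case 5, $F_c$ is, up to a null set, where the single log-likelihood ratio attains its essential supremum. In each of these three cases, for $\theta>c$ and almost every $x\in F_c$,

$$\ell_{c\theta}(x)=\operatorname{ess\,sup}\ell_{c\theta}\ge D(p_c\|p_\theta).$$

Hence $P_\theta(X\in F_c)\le e^{-D_{\min}}$. ∎

### B. Explicit rates

Consider Gaussians with a common covariance, and let $\Delta$ be the smallest Mahalanobis distance between two means. The closest pair has $\psi(\lambda)=\lambda(1-\lambda)\Delta^2/2$. On every strongly connected network, the rate is therefore

$$r_M=\frac{\Delta^2}2\cdot\frac M{(1+\sqrt M)^2}.$$

The speedup $r_M/r_1$ is about $1.37$ for two agents, $2.25$ for nine and $3.31$ for one hundred, and it tends to $4$.

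In general, $\psi_{c\theta}(\lambda)/(1-\lambda)\to D(p_\theta\|p_c)$ as $\lambda\uparrow1$, so $r_M\uparrow D_{\min}$. For regular signals, large groups of myopic agents thus approach the bound of [7] without any designed protocol.

## VII. Conclusion

We determined how fast myopic Bayesian agents learn one of finitely many hypotheses from their neighbors' guesses. For regular signals, the rate is $r_M$ on every strongly connected network, and no protocol improves it for all agents. With three hypotheses and irregular signals, the network can lower the rate even when agents are identical.

Two questions remain. For irregular signals on incomplete networks, we give bounds rather than a formula. We do not know whether a slowdown occurs on undirected networks or in the absence of ties. Our lower bounds also assume myopic agents with zero-one loss. With many hypotheses, a patient agent may play an action that it considers very unlikely, so (4) can fail and a different argument is needed.

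## References

[1] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, 1952.

[2] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, 2017.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, 2018.

[4] J. Hązła, A. Jadbabaie, E. Mossel, and M. A. Rahimian, "Reasoning in Bayesian opinion exchange networks is PSPACE-hard," in *Proc. COLT*, 2019.

[5] M. Harel, E. Mossel, P. Strack, and O. Tamuz, "Rational groupthink," *Quart. J. Econ.*, 2021.

[6] W. Huang, P. Strack, and O. Tamuz, "Learning in repeated interactions on networks," *Econometrica*, 2024.

[7] F. Brandl, "The social learning barrier," arXiv:2504.12136, 2025.

[8] O. Rospuskova, "Learning faster by watching others," arXiv:2612.04712, 2026.

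[9] S. L. Liu, "Faster than autarky," arXiv:2612.00118, 2026.

[10] N. Kartik, S. Lee, T. Liu, and D. Rappoport, "Beyond unbounded beliefs: How preferences and information interplay in social learning," *Econometrica*, 2024.
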